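# Short Proofs That Service Curves Cannot Explain the Interleaved Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interleaved regulator (IR) shapes several flows through one FIFO queue. Thomas and Le Boudec showed that it can be unstable after a non-FIFO system and that no service curve explains its shaping-for-free property. They also bounded its individual and aggregate service curves. We give short, elementary proofs of these four results, each in a stronger form. We assume leaky-bucket shaping curves with positive rates and with bursts no smaller than the packets, and the curves need not be equal. Two flows suffice for instability, however small the upstream delay bound is. With two or more flows, no context-agnostic fluid service curve explains shaping-for-free. A third flow has only the zero function as an individual service curve, if one of the first two may exceed its burst at the input and the other may use its full contract. Last, every context-agnostic service curve lies below every shaping curve, which replaces the known bound $3r$ on the long-term rate by $r$.

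## I. Introduction

Time-sensitive networks use regulators to restore the traffic contract of each flow along its path. The interleaved regulator (IR), standardized as Asynchronous Traffic Shaping, does this with a single first-in, first-out (FIFO) queue for many flows. After a FIFO system fed by compliant sources, it adds nothing to the worst-case delay of the aggregate. This is known as *shaping-for-free*.

Thomas and Le Boudec [1] asked whether a network-calculus service curve can account for this behavior. Their main result is a negative answer, given in four theorems [1, Thms. 3, 4, 6, 7]. All four proofs depend on an adversary with three flows, called Spring.

We obtain the same answer from two observations. First, the IR cannot shorten a run of packets that is sent as fast as its contract allows, and it serves successive runs one after the other. Second, a service curve does not see flow labels, so it must also hold when all the data belongs to one flow. For leaky-bucket shaping curves (Section IV), our contributions are:

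- The IR can be unstable with two flows, after a FIFO-per-flow system with an arbitrarily small delay bound (Theorem 1).
- With two or more flows, no context-agnostic fluid service curve explains shaping-for-free (Theorem 2).
- If one flow may exceed its burst and another may use its full contract, any individual service curve of a third flow is zero (Theorem 3).
- Any context-agnostic service curve is at most the minimum of the shaping curves (Theorem 4).

Section II recalls the definitions, Section III discusses earlier proofs, and Section IV fixes the model. Section V treats shaping-for-free, Section VI bounds the service curves, and Section VII concludes.

## II. Background

We use the definitions of [1], which build on [2]. A cumulative function $R(t)$ counts the data that crosses an observation point strictly before time $t$. Curves are finite, non-negative, and zero at $0$.

### A. Arrival Curves

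The leaky-bucket curve is $\gamma_{r,b}(t)=rt+b$ for $t>0$. A packetized flow is *$\gamma_{r,b}$-constrained* if, for all $s\le t$,

$$\text{its packets in }[s,t]\text{ have total size at most } b+r(t-s). \tag{1}$$

### B. Service Curves

A causal system with input $R$ and output $R'$ offers a wide-sense increasing curve $\beta$ as a *service curve* if

$$R'(t)\ \ge\ (R\otimes\beta)(t)=\inf_{0\le s\le t}\{R(s)+\beta(t-s)\}\qquad\text{for all }t\ge0. \tag{2}$$

A service curve of the IR is *context-agnostic* if (2) holds for every packetized input. An *individual* service curve for a flow $g$ satisfies (2) with the cumulative functions of $g$ alone.

The IR offers $\beta$ as a *fluid* service curve if it can be realized as a FIFO system that offers $\beta$, followed by a packetizer. The packetizer retains the bits of a packet until the last one arrives, so it holds at most one packet's worth of data.

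### C. Curves That Explain Shaping-for-Free

Let each flow $f$ have a shaping curve $\sigma_f$.

**Definition 1** ([1, Def. 2]). A curve $\beta$ *explains shaping-for-free* if the following holds for all causal, lossless, FIFO systems $S$ and $Z'$ such that $Z'$ offers the service curve $\beta$. Over all inputs in which each flow $f$ is $\sigma_f$-constrained, the worst-case delay through $S$ followed by $Z'$ equals the worst-case delay through $S$.

## III. Related Work on the Instability of Interleaved Regulators

The IR originates with Specht and Samii [3]. Le Boudec [4] gave a general model and a general proof of shaping-for-free. Instability was found for nonideal clocks in [5, Prop. 10] and for non-FIFO systems in [6, Cor. 3] and [1, Thm. 3]. These results use at least three flows. Lübeck et al. [7] reproduce the three-flow pattern of [1] in simulation. For the related length-rate-quotient shaper, Jiang [8, Cor. 1] gives a service curve whose rate is the smallest per-flow rate.

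The closest work is [1]; all statement numbers and comparisons refer to its arXiv version. It proves instability with a table of six packets per period and an induction on the input-output equations of the IR. It rules out an explaining curve by comparing three auxiliary networks. It derives the bound $3r$ from the individual bound, through FIFO residual service curves and max-plus deconvolution.

We keep several ideas from these works:

- Chaining the shaping delays of different flows through head-of-line blocking is the mechanism of [1], [5], [6].
- Overloading a single flow appears in [1, Prop. 2], where it is applied only to *strict* service curves.
- Our Lemma 2 is a variant of [1, Lemma 1], which we prove again.
- Inserting one late packet to bound an individual service curve is the method of [1, Thm. 6].

The simplification comes from two changes. We use long runs in place of Spring's pairs, which removes the third flow and the packet table. We also apply the single-flow overload directly to (2), after which the two theorems on the aggregate need neither an adversary nor residual service curves.

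## IV. System Model and Notations

The IR is initially empty and processes a set of flows $\mathcal F$. Flow $f$ has the shaping curve $\sigma_f=\gamma_{r_f,b_f}$, where $r_f>0$ and $b_f$ is at least the maximum packet size of $f$. For each flow we fix any one admissible packet size $\ell_f$, so $0<\ell_f\le b_f$. For flows named $f_1,f_2$ we write $r_i,b_i,\ell_i$. As in [1], packets may be simultaneous.

We denote the cumulative input and output of the IR by $R^{\rm in}$ and $R^{\rm out}$, and we write $|x|^+=\max(x,0)$. We use only two properties of the IR, both part of its definition:

- **(P1)** Packets leave in their order of arrival, and never before they arrive.
- **(P2)** Each flow $f$ is $\sigma_f$-constrained at the output.

A flow is *steady* if it sends one packet of size $\ell_f$ every $\ell_f/r_f$ time units, starting at $0$. A steady flow satisfies (1), because $m$ consecutive packets span $(m-1)\ell_f/r_f$ and $\ell_f\le b_f$. Its cumulative function is at least $r_ft$.

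The next two sections give the statements and their intuition. The Appendix contains the complete proofs, which use no external result.

## V. Limits of Shaping-for-Free

### A. Instability With Two Flows

**Theorem 1.** *Consider an IR that processes at least two flows $f_1,f_2$. For any $D>0$, there exist a source and a system $S$, placed in this order before the IR, such that:*

1. *each flow $f\in\mathcal F$ sends infinitely many packets and is $\sigma_f$-constrained at the source;*
2. *$S$ is causal, lossless and FIFO-per-flow;*
3. *$S$ delays $f_1$ by at most $D$ and delays no other flow;*
4. *the delay in the IR of a packet that enters it at time $t$ tends to infinity with $t$. In particular, every flow has unbounded delay.*

This contains [1, Thm. 3], which assumes three flows with the same shaping curve.

*Intuition.* The two flows take turns sending long runs, as fast as their contracts allow. Each flow refills its bucket during the other's run. Each new run of $f_1$ starts slightly before the run of $f_2$ ends, and $S$ removes this overlap by briefly holding $f_1$. The IR therefore serves the runs one after the other, and it cannot shorten any of them. In every period, it falls further behind the source.

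Table I shows an example, in which the source has period $39$ and the IR needs $40$ time units per period.

**Table I.** Two flows with unit packets, $b=1$, $r=1/10$ and $D=3$.

| Run | Sent | Enters the IR | Leaves the IR |
|---|---|---|---|
| $f_1$ | 0, 10, 20 | **3**, 10, 20 | 3, 13, 23 |
| $f_2$ | 21, 31, 41 | 21, 31, 41 | 23, 33, 43 |
| $f_1$ | 39, 49, 59 | **42**, 49, 59 | 43, 53, 63 |
| $f_2$ | 60, 70, 80 | 60, 70, 80 | 63, 73, 83 |
| $f_1$ | 78, 88, 98 | **81**, 88, 98 | 83, 93, 103 |

### B. No Fluid Service Curve Explains Shaping-for-Free

**Theorem 2.** *An IR that processes at least two flows has no context-agnostic fluid service curve that explains shaping-for-free.*

This contains [1, Thm. 4], which assumes three flows with the same shaping curve. It follows from two incompatible bounds.

**Lemma 1.** *Let $f\in\mathcal F$. Any context-agnostic service curve of the IR satisfies $\beta\le\sigma_f$. Any context-agnostic fluid service curve satisfies $\beta\le\sigma_f+\ell_f$.*

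**Lemma 2.** *If a wide-sense increasing curve $\beta$ explains shaping-for-free and $f_1,f_2$ are distinct flows, then $\beta(t)\ge(r_1+r_2)t$ for all $t\ge0$.*

*Intuition.* A service curve of the IR must hold when one flow owns the whole queue, so it cannot promise more than one contract. An explaining curve must carry two compliant flows without delay, so it must promise the sum of two rates.

Two flows are necessary in Theorems 1 and 2. With one flow, the IR is a per-flow regulator. It then shapes for free after any FIFO-per-flow system [4, Thm. 3], and its shaping curve explains this [1, Prop. 1].

## VI. Upper Bounds on the Service Curves

### A. The Individual Service Curve

**Theorem 3.** *Consider an IR that processes at least three flows $f_1,f_2,g$. Give each flow $h\ne g$ an arrival curve $\alpha_h$ at the input of the IR, with $\alpha_{f_1}=\gamma_{r_1,b_1'}$ for some $b_1'>b_1$, and $\alpha_{f_2}\ge\sigma_{f_2}$. If $\beta_g$ is an individual service curve for $g$ on all inputs that respect these arrival curves, then $\beta_g=0$.*

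This contains [1, Thm. 6], which assumes four flows and bounds $\beta_g$ by the minimum packet size of $g$.

*Intuition.* The excess burst of $f_1$ leaves room for the construction of Theorem 1. A single packet of $g$, sent late enough, then waits as long as we wish.

### B. The Aggregate Service Curve

**Theorem 4.** *Any context-agnostic service curve $\beta$ of the IR satisfies*

$$\beta\le\min_{f\in\mathcal F}\sigma_f,\qquad\text{hence}\qquad\limsup_{t\to\infty}\frac{\beta(t)}{t}\le\min_{f\in\mathcal F}r_f .$$

This is the first part of Lemma 1, applied to every flow. It contains [1, Thm. 7], which gives $\liminf\beta(t)/t\le3r$ when there are at least four flows and three of them share the curve $\gamma_{r,b}$. The rate $r$ cannot be lowered in general: if all flows share $\gamma_{r,b}$ and all packets have size $b$, then $r|t-b/r|^+$ is a service curve [1, Thm. 5].

Lemma 1 uses a large burst, as the definition of a context-agnostic curve permits. The obstruction remains when only nearly compliant inputs are allowed. The next result shows this and is not needed for Theorems 1–4.

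**Proposition 1.** *Fix $D>0$, $c\ge0$, two flows $f_1,f_2$ and a wide-sense increasing curve $\beta$. Suppose that $R^{\rm out}\ge(R^{\rm in}\otimes\beta)-c$ whenever only $f_1,f_2$ are active, comply with their shaping curves at the source, and reach the IR through a causal, lossless, FIFO-per-flow system with delay at most $D$. Then $\liminf_{t\to\infty}\beta(t)/t\le\min(r_1,r_2)$, and $\beta$ does not explain shaping-for-free.*

The constant $c$ covers fluid service curves, for which it can be taken as the maximum packet size.

## VII. Conclusion

For leaky-bucket shaping curves, the negative results of [1] follow from the FIFO order of the IR and the constraints on its output. One large burst bounds the context-agnostic service curves and prevents them from explaining shaping-for-free. Alternating runs of two flows give the instability and the bound on individual service curves. Neither argument needs equal contracts or any relation between the packet size and the burst beyond $\ell_f\le b_f$.

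## Appendix: Formal Proofs

### A. Proof of Theorem 1

*The source.* A *run* of $f_i$ consists of $n_i$ packets of size $\ell_i$. Its $j$-th packet is sent $|j\ell_i-b_i|^+/r_i$ after the start of the run. Choose $n_1,n_2$ so large that the durations of the runs satisfy

$$T_i=\frac{n_i\ell_i-b_i}{r_i}\ \ge\ D+\max\left(\frac{b_1}{r_1},\frac{b_2}{r_2}\right). \tag{3}$$

Set $d=D/3$ and $\tau=T_1+T_2-d$. For $k=0,1,2,\dots$, run $k$ of $f_1$ starts at $k\tau$, and run $k$ of $f_2$ starts at $k\tau+T_1+d$. All other flows are steady.

To check Property 1, fix $i\in\{1,2\}$ and drop the index. By (3), $\tau\ge T+b/r=n\ell/r$. Consider $m$ consecutive packets of the flow, from packet $j$ of run $k$ to packet $j'$ of run $k'$. Since $|j\ell-b|^+\le(j-1)\ell$, the time $\Delta$ that they span satisfies

$$r\Delta\ \ge\ (k'-k)n\ell+(j'\ell-b)-(j-1)\ell\ =\ m\ell-b .$$

This is (1).

*The system.* A packet of $f_1$ that reaches $S$ during $[k\tau,k\tau+D)$ is held until $k\tau+D$. Held packets keep their order, and all other packets pass immediately. Properties 2 and 3 hold by construction.

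*The delay.* Since $T_1\ge D$, the runs with index $k$ enter the IR during

$$[\,k\tau+D,\ k\tau+T_1\,]\ \text{ for } f_1,\qquad[\,k\tau+T_1+d,\ (k+1)\tau+2d\,]\ \text{ for } f_2. \tag{4}$$

As $0<d$ and $2d<D$, these intervals are disjoint and alternate between the two flows. By (P1), the runs leave the IR one after the other. By (P2) and (1), the first and last departures of a run of $f_i$ are at least $(n_i\ell_i-b_i)/r_i=T_i$ apart.

Let $x_k$ be the departure time of the first packet of run $k$ of $f_1$, which enters the IR at $k\tau+D$. We have $x_0\ge D$ and $x_{k+1}\ge x_k+T_1+T_2$, so

$$x_k\ \ge\ D+k(\tau+d). \tag{5}$$

By (P1), a packet of any flow that enters during $(k\tau+D,\,(k+1)\tau+D]$ leaves no earlier than $x_k$. Therefore

$$\text{its delay in the IR is at least } kd-\tau . \tag{6}$$

This proves Property 4. Note that (4)–(6) hold whatever the flows other than $f_1,f_2$ send. ∎

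### B. Proof of Lemma 1 and Theorem 4

Fix $t\ge0$ and choose $N$ with $N\ell_f>\sigma_f(t)+\ell_f$. Let the entire input be $N$ packets of $f$, of size $\ell_f$, at time $0$. In the infimum (2), the term $s=0$ equals $\beta(t)$ and every other term is at least $N\ell_f$. Hence

$$(R^{\rm in}\otimes\beta)(t)\ge\min(\beta(t),N\ell_f).$$

By (P2), $R^{\rm out}(t)\le\sigma_f(t)$. If $\beta$ is a service curve, the minimum above is thus at most $\sigma_f(t)$. If $\beta$ is a fluid service curve, it is at most $\sigma_f(t)+\ell_f$, because the packetizer holds at most $\ell_f$. In both cases, the choice of $N$ forces the minimum to be $\beta(t)$. This proves Lemma 1, and taking the minimum over $f$ gives Theorem 4. ∎

### C. Proof of Lemma 2 and Theorem 2

Fix $t_0>0$ and let $S$ have no delay. Let $Z'$ forward its first $\beta(t_0)$ bits immediately and retain any further bits until $t_0$. Its input $R$ and output $R'$ satisfy

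$$R'(t)=\min(R(t),\beta(t_0))\ \text{ for } t\le t_0,\qquad R'(t)=R(t)\ \text{ for } t>t_0 .$$

This system is causal, lossless and FIFO. It offers $\beta$, since $(R\otimes\beta)(t)\le\min(R(t),\beta(t))\le R'(t)$.

By Definition 1, $Z'$ delays no bit of a compliant input. At most $\beta(t_0)$ bits of such an input can therefore arrive before $t_0$. Taking $f_1,f_2$ steady and all other flows silent gives $\beta(t_0)\ge(r_1+r_2)t_0$. This proves Lemma 2.

By Lemmas 1 and 2, a context-agnostic fluid service curve that explains shaping-for-free would satisfy

$$(r_1+r_2)t\ \le\ \beta(t)\ \le\ r_1t+b_1+\ell_1\qquad\text{for all }t>0 .$$

This fails for large $t$, which proves Theorem 2. ∎

### D. Proof of Theorem 3

Let $f_1,f_2$ behave as in Appendix A, with $D=(b_1'-b_1)/r_1$. Let $g$ send a single packet, which enters the IR at time $t_0$, and let all other flows be silent.

The packets of $f_1$ that enter the IR during $[s,t]$ were sent during $[s-D,t]$. Their total size is thus at most $b_1+r_1(t-s+D)=b_1'+r_1(t-s)$. Flow $f_2$ is not delayed by $S$. Hence the input respects all the arrival curves.

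Fix $u\ge0$. By (6), we can choose $t_0$ so large that the packet of $g$ is still in the IR at $t_0+u$. Separating $s\le t_0$ from $s>t_0$ in (2) gives

$$0=R_g^{\rm out}(t_0+u)\ \ge\ (R_g^{\rm in}\otimes\beta_g)(t_0+u)\ \ge\ \min(\beta_g(u),\ell_g).$$

Therefore $\beta_g(u)=0$. ∎

### E. Proof of Proposition 1

Use the construction of Appendix A with all other flows silent. Let $Q=n_1\ell_1+n_2\ell_2$ be the amount of data per period. By (4) and (5),

$$R^{\rm in}(t)\ge\frac{Q}{\tau}(t-D-\tau),\qquad R^{\rm out}\big(k(\tau+d)\big)\le kQ .$$

Suppose that $\liminf\beta(t)/t>Q/(\tau+d)$. Choose $\rho>Q/(\tau+d)$ smaller than both this lower limit and $Q/\tau$. For some constant $C$, both $R^{\rm in}(t)$ and $\beta(t)$ are at least $\rho t-C$ for all $t\ge0$. Hence $R^{\rm out}(t)\ge\rho t-2C-c$, which fails at $t=k(\tau+d)$ for large $k$. It follows that

$$\liminf_{t\to\infty}\frac{\beta(t)}{t}\ \le\ \frac{Q}{\tau+d}=\frac{r_1T_1+r_2T_2+b_1+b_2}{T_1+T_2}.$$

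This holds for all $n_1,n_2$ that satisfy (3). Letting $n_1\to\infty$ with $n_2$ fixed gives the bound $r_1$, and exchanging the roles gives $r_2$. By Lemma 2, $\beta$ does not explain shaping-for-free. ∎
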